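# What Kernels and Minibatches Can Achieve in Robust Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Huber's model, f-GAN estimates a $p$-dimensional Gaussian mean with contamination error $O(\epsilon)$, while MMD-GAN with a Gaussian kernel has error of order $\sqrt p\,\epsilon$ (Wu et al., 2020). We ask whether another kernel can close this gap. We construct a finite generator class on which every kernel, even one tailored to the class, to $\epsilon$ and to the sample size, has error $\Omega(\sqrt p\,\epsilon)$. Thus the Gaussian kernel is rate optimal among all kernels in the worst case over generator classes. For unconstrained means, the same lower bound holds in the population limit for continuous radial kernels. In contrast, for each sample size $n\gtrsim p$ we construct a smooth, bounded and impractical kernel whose unconstrained estimator is minimax optimal for small $\epsilon$. We then study population objectives that average a normalized loss over minibatches of size $m\le p$. For fixed small $\epsilon$ and inverse polynomial optimization tolerance, their optimal error in the worst case over generator classes is $(p/m)^{1/4}$, up to a factor $\log p$.

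## 1 Introduction

In the contamination model of Huber (1964), we observe independent samples

$$X_1,\dots,X_n\sim(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb H,\qquad \mathbb P_\theta=\mathcal N(\theta,I_p),\tag{1}$$

where $\mathbb H$ is arbitrary, and we wish to recover $\theta$. The minimax rate is $\sqrt{p/n}\vee\epsilon$ (Chen et al., 2018).

Generative adversarial networks (GANs) with suitable neural discriminators attain this rate (Gao et al., 2019; Wu et al., 2020), at the cost of a difficult min-max problem. Two devices are widely used to avoid that problem. One is to optimize the discriminator in closed form over a reproducing kernel Hilbert space, which gives the maximum mean discrepancy (MMD). The other is to compare data and generator within each minibatch and average the results.

Wu et al. (2020) proved that MMD with a Gaussian kernel loses a factor $\sqrt p$ at every bandwidth, and suggested that the small discriminator class is responsible. Their proof uses a closed form for that kernel. General kernels cover much more: energy distances, methods of moments with any number of features and fixed weights, pretrained feature maps, and discriminators in the neural tangent regime (Franceschi et al., 2022).

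Upper bounds for minimum distance and MMD estimators are given by Donoho and Liu (1988), Briol et al. (2019), and Chérief-Abdellatif and Alquier (2022). Dimension-dependent lower bounds are known for locally linear estimators (He and Simpson, 1993) and for classes of M-estimators (Prasad et al., 2019; Mathieu, 2022). These lower bounds fix the estimator and then take $\epsilon$ small, so they leave room for a kernel designed for the given $\epsilon$ and $n$.

Our results are as follows:

- On one finite generator class, every kernel has error $\Omega(\sqrt p\,\epsilon)$. This holds for exact minimizers and finite samples, without smoothness, boundedness or invariance assumptions. The Gaussian kernel matches the bound.
- On all of $\mathbb R^p$, with $p\ge2$, every nonconstant continuous radial kernel has population error $\Omega(\sqrt p\,\epsilon)$.
- On all of $\mathbb R^p$, a specially designed kernel depending on $n$ and $p$ is minimax optimal when $p/n$ and $\epsilon$ are small. Hence the first result is false for the unconstrained class.
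- For population minibatch objectives with a loss in $[0,1]$, minimized to tolerance $\delta$, the optimal worst-case error is $(p/m)^{1/4}$ for fixed small $\epsilon$, up to a factor $\log(2m/\delta)$.

The appendix contains all proofs.

## 2 Preliminary

We write $c,C$ for positive absolute constants, and $\lesssim$ for inequality up to such a constant. The norm $\|\cdot\|$ is Euclidean or Hilbertian, and $\|\cdot\|_{\rm op}$ is the spectral norm. For a signed measure $\sigma$, let $\sigma f=\int f\,d\sigma$ and $\|\sigma\|_1=\sup_{|f|\le1}\sigma f$. Let $\operatorname{osc}f=\sup f-\inf f$. If $\sigma$ has total mass zero, then

$$|\sigma f|\le\tfrac12\|\sigma\|_1\operatorname{osc}f.\tag{2}$$

Throughout, $0<\epsilon<1/2$. We denote the set of distributions in (1) by $\mathcal Q_\theta$ and the empirical distribution by $\hat{\mathbb Q}_n$.

A *generator class* is a set $\Theta\subseteq\mathbb R^p$ containing the true mean. A *kernel* is a function $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a Borel map into a separable Hilbert space and $\mathbb P_\theta\|\phi\|<\infty$ for $\theta\in\Theta$. Put $\mu_\theta=\mathbb P_\theta\phi$. The MMD-GAN estimator is

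$$\hat\theta_n\in\operatorname*{argmin}_{\eta\in\Theta}\mathrm{MMD}_k(\hat{\mathbb Q}_n,\mathbb P_\eta),\qquad \mathrm{MMD}_k(\mathbb Q,\mathbb P_\eta)=\|\mathbb Q\phi-\mu_\eta\|.\tag{3}$$

The kernel does not depend on the data. For finite $\Theta$, ties are broken by any fixed order.

We recall two guarantees from Wu et al. (2020, Theorem 1 and Corollary 1). Suppose $\sqrt{p/n}+\epsilon\le c$. With probability at least $0.9$, f-GAN with their two-layer sigmoid discriminator has error $O(\sqrt{p/n}\vee\epsilon)$. With the same probability, MMD-GAN with the Gaussian kernel of bandwidth $\sqrt p$ has error $O(\sqrt{p/n}\vee\sqrt p\,\epsilon)$. Both proofs use only that the estimate fits the data at least as well as the truth. They therefore apply to every generator class.

## 3 MMD-GAN with an Arbitrary Kernel

Our main result is that no kernel improves on the second guarantee.

**Theorem 1.** *For every $p$ and $\epsilon$ there is a finite set $\Theta\subset\mathbb R^p$ with the following property. For every kernel and every $n$, there exist $\theta\in\Theta$ and a point mass $\mathbb H$ such that, with probability at least $1-e^{-n\epsilon^2/32}$, the estimator (3) satisfies*

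$$\|\hat\theta_n-\theta\|\ge c\sqrt p\,\epsilon.$$

The kernel is chosen after $\Theta$, $\epsilon$ and $n$. For small $\epsilon$ and $n\ge32p/\epsilon^2$, the best kernel on this class therefore has error of order exactly $\sqrt p\,\epsilon$, while f-GAN on the same class has error $O(\epsilon)$.

The proof rests on one construction that works for all kernels simultaneously. We find means $\theta_1,\dots,\theta_M$ at mutual distance $\gtrsim\sqrt p\,\epsilon$, a distribution $\bar{\mathbb P}$, and a *positive semidefinite* matrix $\Psi$ such that

$$\Big\|\mathbb P_{\theta_i}-\bar{\mathbb P}+\sum_j\Psi_{ij}\mathbb P_{\theta_j}\Big\|_1\le\frac\epsilon2\quad\text{for every }i.\tag{4}$$

When $\sqrt p\,\epsilon$ is large, these Gaussians are almost mutually singular. Nevertheless, adding the $\Psi$ term leaves a measure small enough to be supplied by contamination. For any kernel, that term contributes $\sum_{ij}\Psi_{ij}\langle\mu_{\theta_i},\mu_{\theta_j}\rangle\ge0$, so it can only help the adversary.

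The argument also applies to sparse means. Taking (4) in dimension $s$ and tensoring with $\mathcal N(0,I_{p-s})$ gives a class of $s$-sparse vectors on which every kernel has error $\Omega(\sqrt s\,\epsilon)$.

## 4 Unconstrained MMD-GAN

Now let $\Theta=\mathbb R^p$. The proof of Theorem 1 still produces a distant candidate that fits at least as well as the truth. However, a third candidate near the truth might fit better than both. For radial kernels, including Laplace, Matérn and inverse multiquadric kernels and their mixtures, this does not rescue the estimator.

**Theorem 2.** *Let $p\ge2$, and let $k(x,y)$ be a nonconstant continuous kernel depending only on $\|x-y\|$. There is a point $x$ such that, for $\mathbb Q=(1-\epsilon)\mathbb P_0+\epsilon\delta_x$, no minimizer of $\mathrm{MMD}_k(\mathbb Q,\mathbb P_\eta)$ over $\eta\in\mathbb R^p$ lies within $c\sqrt p\,\epsilon$ of the origin.*

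For general kernels and finite samples, the answer is different.

**Theorem 3.** *For all $n,p$ with $p/n\le c$, there is a bounded, infinitely differentiable kernel with the following property. For every $\epsilon\le c$, $\theta\in\mathbb R^p$ and $\mathbb Q\in\mathcal Q_\theta$, with probability at least $0.9$, minimizers in (3) over $\mathbb R^p$ exist and all satisfy*

$$\|\hat\theta_n-\theta\|\lesssim\sqrt{p/n}\vee\epsilon.$$

This kernel uses the low-order digits of $\eta$ to enumerate all plausible clean samples. Minimizing MMD then searches for the plausible sample that overlaps most with the data. The construction has no practical value, but it rules out any finite-sample lower bound of order $\sqrt p\,\epsilon$ for all kernels on $\mathbb R^p$. The separated class in Theorem 1 leaves no spare digits for such an encoding.

## 5 Minibatch Objectives

A Borel loss $\rho$ on batches of size $m$ defines the population objective

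$$F_{\mathbb Q}(\eta)=\mathbf E_{X_{1:m}\sim\mathbb Q^m}\,\rho(X_{1:m};\eta).\tag{5}$$

These are the objectives that can be estimated without bias from one batch, a property discussed by Bellemare et al. (2017) and Bińkowski et al. (2018). Examples include minibatch optimal transport (Fatras et al., 2020) and, with $m=2$, squared MMD with a kernel that depends on $\eta$. The loss may itself train a fresh discriminator on each batch.

Call $\eta\in\Theta$ a *$\delta$-minimizer* if $F_{\mathbb Q}(\eta)\le\inf_\Theta F_{\mathbb Q}+\delta$. The tolerance is meaningful only after the loss is normalized, as it is below.

**Theorem 4.** *Let $1\le m\le p$ and $e^{-p}\le\delta\le1/2$. In each of the following settings, there exist $\theta\in\Theta$, $\mathbb Q\in\mathcal Q_\theta$ and a $\delta$-minimizer $\eta$ of (5) such that*

$$\|\eta-\theta\|\ge\frac{c\,\epsilon}{\log(2m/\delta)}\Big(\frac pm\Big)^{1/4}.$$

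*(a) $\Theta=\mathbb R^p$ and $\rho(x_{1:m};\eta)=\rho_0(x_1-\eta,\dots,x_m-\eta)$, where $\rho_0\ge0$ is any Borel function with $\mathbb P_0^m\rho_0^{2p}\le1$.*

*(b) $\Theta$ is a suitable finite set depending only on $(p,m,\epsilon,\delta)$, and $\rho$ is any Borel loss with values in $[0,1]$.*

In particular, with tolerance $\delta=p^{-O(1)}$, error $O(\epsilon)$ requires $m\gtrsim p/\log^4p$.

We hide a moment-matching construction in a random direction, following Diakonikolas et al. (2017), and bound Hermite tensors along that direction, as in Diakonikolas et al. (2023). Here the bound must hold for $m$ interacting samples and uniformly over $\eta$ in a ball.

The dependence on $p$ and $m$ is attained by a Gram matrix test of the kind used in robust mean testing (Narayanan, 2022; Canonne et al., 2023).

**Theorem 5.** *Let $1\le m\le p$ and $\epsilon\le0.01$. There is a $\{0,1\}$-valued loss of the form in Theorem 4(a) such that, for every $\Theta$, $\theta\in\Theta$ and $\mathbb Q\in\mathcal Q_\theta$, every $\frac12$-minimizer $\eta$ satisfies*

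$$\|\eta-\theta\|\le170\,(p/m)^{1/4}.$$

## 6 Concluding Remarks

In the worst case over generator classes, fixing the kernel costs a factor of order $\sqrt p$ relative to f-GAN. For fixed small $\epsilon$ and inverse polynomial tolerance, averaging a bounded loss over batches costs $(p/m)^{1/4}$, up to a logarithm. Two questions remain open.

**Unconstrained Population Limit.** Theorem 3 exploits the atoms of the empirical distribution. We do not know whether Theorem 2 extends to every kernel.

**Exact Minibatch Minimizers.** Theorem 4 needs a positive tolerance, and it does not match Theorem 5 in its dependence on $\epsilon$. We do not know the optimal error at $\delta=0$.

## A Technical Lemmas

Let $\gamma=\mathbb P_0$, and let $(h_\beta)_{\beta\in\mathbb N^p}$ be the orthonormal Hermite basis of $L^2(\gamma)$. We use two standard facts (Janson, 1997).

*Hypercontractivity.* A polynomial $f$ of degree at most $\ell$ satisfies $\|f\|_{L^q}\le(q-1)^{\ell/2}\|f\|_{L^2}$ for $q\ge2$.

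*Mehler's formula.* For $0\le t<1$, the density of $\mathcal N(tg,(1-t^2)I_p)$ with respect to $\gamma$ is

$$\mathsf M_t(g,x)=\sum_\beta t^{|\beta|}h_\beta(g)h_\beta(x).$$

In particular, $\mathsf M_t(g,g)=(1-t^2)^{-p/2}e^{t\|g\|^2/(1+t)}$.

**Lemma 1.** *There exist $M\ge2$ points $\theta_i\in\mathbb R^p$ at mutual distance at least $c\sqrt p\,\epsilon$, a probability measure $\bar{\mathbb P}$, and a symmetric matrix $\Psi\succeq0$ with $\Psi\mathbf 1=0$, such that (4) holds.*

*Proof.* **Choosing the points.** Let $L$ be a large integer, $M=L^p$ and $K=8\log L$. The vector $h=(h_\beta)_{|\beta|\le p}$ has $\binom{2p}p\le4^p$ entries. Draw $g_1,\dots,g_M$ independently from $\gamma$, and set $\Sigma=\frac1M\sum_ih(g_i)h(g_i)^\top$. We require

$$\max_i\|g_i\|^2\le Kp,\qquad\min_{i\ne j}\|g_i-g_j\|\ge L^{-3}\sqrt p,\qquad\|\Sigma-I\|_{\rm op}\le\tfrac12(4K)^{-p/2}.\tag{6}$$

Since $\mathbf Ee^{\|g_i\|^2/4}=2^{p/2}$, the first condition fails with probability at most $(\sqrt2/L)^p$. A ball of radius $s\sqrt p$ has volume at most $(2\pi es^2)^{p/2}$, so the second fails with probability at most $M^2(2L^{-3})^p=(2/L)^p$. Hypercontractivity gives $\mathbf Eh_\beta^2h_{\beta'}^2\le9^p$, and hence $\mathbf E\|\Sigma-I\|_{\rm op}^2\le(144/L)^p$. Thus the third fails with probability at most $4(576K/L)^p$.

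For a sufficiently large absolute constant $L$, these probabilities sum to less than one for every $p\ge1$. Fix points satisfying (6). Mehler's formula with $t=1/K$ gives

$$\sum_\beta K^{-|\beta|}h_\beta(g_i)^2\le(4/3)^{p/2}e^p\le4^p.\tag{7}$$

In particular, $\|h(g_i)\|\le(4K)^{p/2}$. The dual vectors $b_i=\Sigma^{-1}h(g_i)$ therefore satisfy

$$\frac1M\sum_jb_jh(g_j)^\top=I,\qquad\|b_i-h(g_i)\|\le1,\qquad\|b_i\|\le2(4K)^{p/2}.\tag{8}$$

Define

$$z=\frac1{8K^{3/2}},\qquad\kappa=\frac\epsilon8,\qquad\tau=\kappa z,\qquad\theta_i=\frac{\tau g_i}{\sqrt{1-\tau^2}},\qquad\bar{\mathbb P}=\mathcal N\Big(0,\frac{I_p}{1-\tau^2}\Big).$$

The separation follows from (6). The dilation $x\mapsto\sqrt{1-\tau^2}\,x$ preserves $\|\cdot\|_1$. It sends $\bar{\mathbb P}$ to $\gamma$ and $\mathbb P_{\theta_i}$ to $\mathsf M_\tau(g_i,\cdot)\gamma$. We work in these coordinates.

**Choosing the matrix.** Let $D$ be diagonal, with $D_0=0$ and $D_\beta=\kappa^{1-|\beta|}-1\ge0$ for $1\le|\beta|\le p$. Put

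$$\Psi_{ij}=\frac1Mb_i^\top Db_j.$$

Then $\Psi\succeq0$. Since $h_0=1$, (8) gives $\frac1M\sum_jb_j=e_0$, so $\Psi\mathbf 1=0$. Also, $\sum_j|\Psi_{ij}|\le4(4K)^p\kappa^{1-p}$.

**Verifying (4).** Let $R_t=\operatorname{diag}(t^{|\beta|})_{|\beta|\le p}$, and write

$$\mathsf M_t(g_i,\cdot)=h(g_i)^\top R_th+r_i^t.$$

With $T=2^p(z\sqrt K)^{p+1}$, inequality (7) yields

$$\|r_i^z\|_{L^2}\le T,\qquad\|r_i^\tau\|_{L^2}\le\kappa^{p+1}T.$$

For $1\le|\beta|\le p$ we have $(1+D_\beta)\tau^{|\beta|}=\kappa z^{|\beta|}$. Together with the first identity in (8), this gives

$$\begin{aligned}\mathsf M_\tau(g_i,\cdot)-1+\sum_j\Psi_{ij}\mathsf M_\tau(g_j,\cdot)
={}&\kappa\big(\mathsf M_z(g_i,\cdot)-1\big)+(b_i-h(g_i))^\top DR_\tau h\\&+\Big(r_i^\tau-\kappa r_i^z+\sum_j\Psi_{ij}r_j^\tau\Big).\end{aligned}$$

The first term has $L^1$ norm at most $2\kappa$, because $\mathsf M_z(g_i,\cdot)$ is a probability density. The second has $L^2$ norm at most $\|DR_\tau\|_{\rm op}\le\kappa$. The third has $L^2$ norm at most

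$$6\kappa(4K)^pT=\frac{6\kappa}{8K}\le\kappa.$$

The total $L^1$ norm is thus at most $4\kappa=\epsilon/2$. □

For the remaining lemmas, fix $m,\delta$ as in Theorem 4 and set

$$\ell=\lceil\log(8em/\delta)\rceil,\qquad B=\tfrac1{25}(p/m)^{1/4},\qquad\alpha=\frac{\epsilon B}{2\ell}.\tag{9}$$

**Lemma 2.** *There is a probability measure $A\ge(1-\epsilon)\delta_\alpha$ on $[-B,B]$ whose odd moments of order at most $\ell$ vanish.*

*Proof.* Let $f$ be an odd polynomial of degree at most $\ell$. Bernstein's inequality on $[-B,B]$ gives

$$|f(\alpha)|\le\ell\arcsin(\alpha/B)\|f\|_\infty\le\epsilon\|f\|_\infty.$$

By the Hahn–Banach and Riesz theorems, a signed measure of norm at most $\epsilon$ represents $f\mapsto-(1-\epsilon)f(\alpha)$ on these polynomials. Reflect its negative part and reverse that part's sign. This produces a positive measure with the same norm and the same odd moments. Add $(1-\epsilon)\delta_\alpha$, and put the remaining mass at zero. □

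For $\|v\|\le1$, define $\mathbb Q_v=\int\mathbb P_{av}\,A(da)$. Then $\mathbb Q_v\in\mathcal Q_{\alpha v}$.

**Lemma 3.** *Let $T$ be a symmetric tensor of order $\ell$, let $G\sim\gamma$, and let $q\ge2\vee\sqrt p$. Then*

$$\|\langle T,G^{\otimes\ell}\rangle\|_{L^q}\le(e\ell q)^{\ell/2}\|T\|.$$

*Proof.* Let $H_j$ be the Hermite tensor, normalized so that $\mathbf E\langle S,H_j(G)\rangle^2=j!\|S\|^2$ for symmetric $S$. Wick's expansion reads

$$\langle T,G^{\otimes\ell}\rangle=\sum_{j\le\ell/2}\frac{\ell!}{2^jj!(\ell-2j)!}\langle\operatorname{tr}^jT,H_{\ell-2j}(G)\rangle.$$

Cauchy–Schwarz gives $\|\operatorname{tr}^jT\|\le p^{j/2}\|T\|\le q^j\|T\|$. By hypercontractivity, the $j$th term has $L^q$ norm at most $(\ell q)^{\ell/2}\|T\|(\ell/2)^j/j!$. Summing over $j$ proves the claim. □

**Lemma 4.** *Let $\rho_0$ be real valued with $\mathbb P_0^m|\rho_0|^{2p}\le1$, and let $F$ be its objective as in Theorem 4(a). For $u$ uniform on the unit sphere,*

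$$\mathbf E\sup_{0\le s\le1,\ \|\eta\|\le B}|F_{\mathbb Q_{su}}(\eta)-F_{\mathbb Q_{-su}}(\eta)|\le\delta/4.$$

*Proof.* Let $q=1+\sqrt{mp}\le2p$. Take independent $Z\sim\mathcal N(0,I_{mp})$ and $Y\sim\mathcal N(0,I_{mp}/2)$. For $z,y\in(\mathbb R^p)^m$, put

$$f(z)=\mathbf E\rho_0(z+Z),\qquad T_i(y)=2^{\ell/2}\,\mathbf E\big[\rho_0(y+Z/\sqrt2)H_\ell(Z_i)\big].$$

Differentiating the Gaussian density in block $i$ gives $\nabla_i^\ell f(z)=\mathbf ET_i(z+Y)$. The inequalities of Bessel and Jensen give $(\mathbf E\|T_i(Y)\|^q)^{1/q}\le(2\ell)^{\ell/2}$.

The likelihood ratio of $z+Y$ with respect to $Y$ has $L^{q/(q-1)}$ norm $e^{\|z\|^2/(q-1)}$. Hence Hölder's inequality yields

$$S_i(w):=\sup_{\|z\|^2\le q-1}|\langle\nabla_i^\ell f(z),w^{\otimes\ell}\rangle|\le e\big(\mathbf E|\langle T_i(Y),w^{\otimes\ell}\rangle|^q\big)^{1/q}.$$

By Jensen's inequality and Lemma 3, $\mathbf ES_i(G)\le e(2e\ell^2q)^{\ell/2}$. The function $S_i$ is homogeneous of degree $\ell$. Using $\mathbf E\|G\|^\ell\ge p^{\ell/2}$, $\ell!\ge(\ell/e)^\ell$ and $qB^2/p\le2/625$, we obtain

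$$\frac{B^\ell}{\ell!}\mathbf ES_i(u)\le e\Big(\frac{2e^3qB^2}p\Big)^{\ell/2}\le e^{1-\ell}.$$

For $v=su$ we have

$$F_{\mathbb Q_v}(\eta)=\int f(a_1v-\eta,\dots,a_mv-\eta)\,dA^m.$$

Every argument has squared norm at most $4mB^2\le q-1$. Replace $A$ by its reflection, one block at a time. By Lemma 2, the two measures agree on polynomials of degree below $\ell$. Taylor's theorem therefore bounds the change at block $i$ by $2B^\ell S_i(u)/\ell!$, uniformly in $s$ and $\eta$. The expected total is at most $2me^{1-\ell}\le\delta/4$. □

## B MMD-GAN with an Arbitrary Kernel

*Proof of Theorem 1.* Take $\Theta=\{\theta_1,\dots,\theta_M\}$ from Lemma 1. By separation, it suffices to force $\hat\theta_n\ne\theta$. Write $\mathbb P_i=\mathbb P_{\theta_i}$ and $\mu_i=\mu_{\theta_i}$, and define

$$f_{ij}(x)=\Big\langle\phi(x)-\frac{\mu_i+\mu_j}2,\ \mu_i-\mu_j\Big\rangle,\qquad d_{ij}=\operatorname{osc}f_{ij}.$$

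Then

$$\mathrm{MMD}_k^2(\hat{\mathbb Q}_n,\mathbb P_j)-\mathrm{MMD}_k^2(\hat{\mathbb Q}_n,\mathbb P_i)=2\hat{\mathbb Q}_nf_{ij},\qquad(\mathbb P_i-\mathbb P_j)f_{ij}=\|\mu_i-\mu_j\|^2.$$

We first remove two degenerate cases. If $\mu_i=\mu_j$ for some $i\ne j$, one of these candidates is never selected, and we take it as the truth.

If some $f_{ij}$ is unbounded, we may assume it is unbounded below, since $f_{ji}=-f_{ij}$. Take $\theta=\theta_i$ and $\mathbb H=\delta_y$, and let $f_{ij}(y)\to-\infty$. The probability that $\hat{\mathbb Q}_nf_{ij}<0$ has lower limit at least $1-(1-\epsilon)^n>1-e^{-n\epsilon^2/32}$. Thus some $y$ works.

We may now assume $0<d_{ij}<\infty$ for $i\ne j$. Let $\bar\mu=\frac1M\sum_j\mu_j$ and $s_i=\langle\phi,\mu_i-\bar\mu\rangle$. These functions are bounded, sum to zero, and satisfy $\operatorname{osc}s_i\le\frac1M\sum_jd_{ij}$.

Let $\sigma_i$ be the signed measure in (4). The $\bar{\mathbb P}$ terms cancel in $\sum_i\sigma_is_i$. Since $\Psi\mathbf 1=0$ and $\Psi\succeq0$,

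$$\sum_i\sigma_is_i=\sum_i\|\mu_i-\bar\mu\|^2+\sum_{i,j}\Psi_{ij}\langle\mu_i,\mu_j\rangle\ge\frac1{2M}\sum_{i,j}\|\mu_i-\mu_j\|^2.$$

Each $\sigma_i$ has mass zero, so (2) and (4) bound the left side by $\frac\epsilon{4M}\sum_{i,j}d_{ij}$. Consequently, some $i\ne j$ satisfy

$$\|\mu_i-\mu_j\|^2\le\frac\epsilon2d_{ij}.$$

Choose $y,y'$ with $f_{ij}(y')-f_{ij}(y)\ge\frac34d_{ij}$. Set $\mathbb Q=(1-\epsilon)\mathbb P_i+\epsilon\delta_y$ and $\mathbb Q'=(1-\epsilon)\mathbb P_j+\epsilon\delta_{y'}$. Then

$$\mathbb Qf_{ij}-\mathbb Q'f_{ij}\le-\epsilon d_{ij}/4.$$

Hence either $\mathbb Qf_{ij}\le-\epsilon d_{ij}/8$ or $\mathbb Q'f_{ji}\le-\epsilon d_{ij}/8$. Under the corresponding distribution, Hoeffding's inequality shows that the false candidate has strictly smaller empirical MMD than the truth with probability at least $1-e^{-n\epsilon^2/32}$. □

## C Unconstrained MMD-GAN

*Proof of Theorem 2.* By Bochner's theorem, $k(x,y)=\int\cos\langle\xi,x-y\rangle\,\Lambda(d\xi)$ for a finite rotation-invariant measure $\Lambda$. Define

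$$D(y)=\int(1-\cos\langle\xi,y\rangle)e^{-\|\xi\|^2}d\Lambda,\qquad S(y)=\int(1-\cos\langle\xi,y\rangle)e^{-\|\xi\|^2/2}d\Lambda.$$

Up to a term independent of $\eta$, half the squared MMD equals $(1-\epsilon)D(\eta)+\epsilon S(x-\eta)$. Let $V(x)$ be the infimum of this expression over $\eta$, so that $V(0)=0$.

Put $J=\int\|\xi\|^2e^{-\|\xi\|^2}d\Lambda$, which is positive because $k$ is nonconstant. Rotation invariance gives $D(y)\le J\|y\|^2/(2p)$.

For $u$ uniform on the sphere, the density of $\sqrt p\,u_1$ is bounded below on $[-1,1]$ by an absolute constant. Hence $\mathbf E(1-\cos tu_1)\gtrsim\min(1,t^2/p)$. For $\|y\|\ge\sqrt p$, it follows that

$$S(y)\gtrsim\int\min(1,\|\xi\|^2)e^{-\|\xi\|^2/2}d\Lambda\ge J.$$

Suppose that every $x$ admits a minimizer $t(x)$ with $\|t(x)\|\le r$, where $0<r\le\sqrt p$. For $\|w\|\le r$, the candidate $t(x)+w$ gives

$$V(x+w)\le V(x)+2Jr^2/p.$$

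A point $x$ of norm $2\sqrt p$ is reached from zero in at most $3\sqrt p/r$ such steps. Thus

$$\epsilon J\lesssim\epsilon S(x-t(x))\le V(x)\le6Jr/\sqrt p.$$

This is impossible for $r=c\sqrt p\,\epsilon$ with $c$ sufficiently small. □

*Proof of Theorem 3.* **Encoding plausible samples.** Partition $\mathbb R^p$ into a grid of cubes, called cells, of diameter at most $1/n$ and volume at most $1/(100n^2)$. Let $\mathcal C$ be the set of their centers, and let $\Delta=C_0\sqrt{p/n}$. Call an $n$-tuple *typical for* $a\in\mathcal C$ if:

- its points lie in distinct cells, within distance $R$ of $a$;
- its empirical distribution differs from $\mathbb P_a$ by at most $\Delta$ on every halfspace.

Take $C_0$ to be a large absolute constant and $R=R(n,p)$ large. By the Vapnik–Chervonenkis inequality, a sample $Z_{1:n}\sim\mathbb P_\theta^n$ is then typical for the center $a_0$ of the cell of $\theta$ with probability at least $0.97$.

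A *codeword for $a$* is a vector $v\in\{0,\pm1\}^{\mathcal C}$ whose support is the set of cells of some tuple typical for $a$. The number of codewords is finite and independent of $a$. Give each pair $(a,v)$ a ball inside the cell of $a$, with all balls disjoint and of the same radius.

Define $h:\mathbb R^p\to\ell_2(\mathcal C)$ as follows. On the ball of $(a,v)$, it equals $v$ times a translate of a fixed smooth bump, which has values in $[0,1]$ and equals one at the center. Elsewhere it vanishes. This function is bounded and Lipschitz.

**Constructing the kernel.** Choose an even real Schwartz function $\omega$ with integral one and compactly supported Fourier transform. After rescaling $\omega$, we have $\sup\|h*\omega-h\|\le1/(8n)$. Define a Schwartz function $\chi$ by $\hat\chi(\xi)=\hat\omega(\xi)e^{\|\xi\|^2/2}$. Then $\tilde h=h*\chi$ is bounded and smooth, and $\mathbb P_\eta\tilde h=(h*\omega)(\eta)$.

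Subdivide each cell into $K^p$ equal cubes. On each small cube, let $\zeta$ be a rescaled copy of one smooth function with values in $[-1,1]$. Choose that function to have integral zero, to vanish near the boundary, and to have absolute value one outside a fraction $1/(200n)$ of the cube. Set

$$g(x)=\zeta(x)e_{\mathrm{cell}(x)}.$$

As $K\to\infty$, the Gaussian density is approximated in $L^1$ by functions constant on the small cubes, uniformly in its mean. Given $\lambda>0$, we can therefore choose $K$ such that, for every $\eta$,

$$\|\mathbb P_\eta g\|\le\frac\lambda{8n},\qquad\mathbb P_\eta(|\zeta|\ne1)\le\frac1{100n}.$$

Take $\phi=g+\lambda\tilde h$, which is bounded and smooth. It satisfies $\|\mu_\eta/\lambda-h(\eta)\|\le1/(4n)$. Minimizing MMD is equivalent to maximizing

$$O(\eta)=\frac1\lambda\Big(\sum_i\langle\phi(X_i),\mu_\eta\rangle-\frac n2\|\mu_\eta\|^2\Big).$$

For every sample and every $\eta$,

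$$\Big|O(\eta)-\sum_i\langle g(X_i),h(\eta)\rangle\Big|\le\frac14+n\lambda(\sqrt n+1)\sup\|\tilde h\|+\frac{n\lambda}2(\sqrt n+1)^2.$$

Fix $\lambda$ so that the right side is at most $1/2$, and then fix $K$.

**Bounding the error.** Couple the data with $Z_{1:n}\sim\mathbb P_\theta^n$ so that $X_i=Z_i$ except at $N$ contaminated indices. With probability at least $0.9$, the tuple $Z_{1:n}$ is typical for $a_0$, all $|\zeta(Z_i)|$ equal one, and $N\le50\epsilon n$.

On this event, $v^*=\sum_ig(Z_i)$ is a codeword for $a_0$, and $\sum_i\langle g(X_i),v^*\rangle\ge n-2N$. Let $\eta^*$ be the center of its ball. Any $\eta$ with $O(\eta)\ge O(\eta^*)$ lies in the ball of a pair $(a,v)$ satisfying

$$\sum_i\langle g(X_i),v\rangle\ge n-2N-1>0.$$

Thus at least $n-3N-1$ of the $Z_i$ share cells with distinct points of a tuple typical for $a$.

If $a\ne a_0$, apply typicality to halfspaces normal to $a-a_0$. With $\Phi$ the standard normal distribution function, this gives

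$$\frac12-\Delta\le\Phi\Big(\frac1n-\|a-a_0\|\Big)+\Delta+\frac{3N+1}n.$$

When $p/n$ and $\epsilon$ are sufficiently small, we conclude that

$$\|\eta-\theta\|\le\|a-a_0\|+2/n\lesssim\sqrt{p/n}+\epsilon.$$

The set $\{O\ge O(\eta^*)\}$ is therefore nonempty, closed and bounded. Maximizers exist, and all satisfy this bound. □

## D Minibatch Objectives

*Proof of Theorem 4.* Use the parameters in (9). It suffices to prove an error of order $\alpha$.

(a) By Lemma 4, there is a unit vector $u$ such that $F_\pm=F_{\mathbb Q_{\pm u}}$ differ by at most $\delta/4$ on the ball of radius $B$. Let $\eta_\pm$ be $\delta/4$-minimizers of $F_\pm$. If either is at distance at least $\alpha$ from its true mean $\pm\alpha u$, we are done. Otherwise both lie in that ball, and

$$F_+(\eta_-)\le F_-(\eta_-)+\tfrac\delta4\le F_-(\eta_+)+\tfrac\delta2\le F_+(\eta_+)+\tfrac{3\delta}4\le\inf F_++\delta.$$

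Thus $\eta_-$ is a $\delta$-minimizer of $F_+$, and $\|\eta_--\alpha u\|\ge\alpha$.

(b) Write $\theta\sim\eta$ when $0<\|\theta-\eta\|\le2\alpha$. For such a pair, let $\mathbb Q_{\theta\eta}\in\mathcal Q_\theta$ be the translate of $\mathbb Q_{(\theta-\eta)/(2\alpha)}$ by $(\theta+\eta)/2$. Put

$$W_{\theta\eta}=\mathbb Q_{\eta\theta}^m-\mathbb Q_{\theta\eta}^m.$$

Fix $\theta$ and draw $\eta$ uniformly from the ball of radius $2\alpha$ around it. Lemma 4, applied to every test function bounded by one, gives $\|\mathbf E_\eta W_{\theta\eta}\|_1\le\delta/4$. Moreover, $4mB^2\le p$ implies that the density of $W_{\theta\eta}$ with respect to $\mathbb P_\theta^m$ has $L^2$ norm at most $2e^{p/2}$.

Let $L$ be a large absolute constant. Take a homogeneous Poisson process $\Pi$ with $D=L^p$ expected points per ball of radius $2\alpha$, and let $r=2\alpha/L^2$. A ball of radius $r$ has $L^{-p}$ expected points. Fix a large cube $U$, and let $\nu=\mathbf E|\Pi\cap U|$. Define $\Theta$ to be the points of $\Pi\cap U$ with no other point of $\Pi$ within distance $r$.

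Let $N$ count the ordered pairs $\theta\sim\eta$ with $\theta\in\Pi\cap U$ and $\eta\in\Pi$. Let $N'$ count those not in $\Theta^2$. For $U$ sufficiently large, the Mecke formula gives $\mathbf EN=\nu D$ and $\mathbf EN'\le3\nu DL^{-p}$. Together with the variance formula for Poisson sums, it also gives

$$\mathbf E\sum_{\theta\in\Pi\cap U}\Big\|\sum_{\eta\in\Pi,\ \eta\sim\theta}W_{\theta\eta}\Big\|_1\le\nu\Big(\frac{D\delta}4+2e^{p/2}\sqrt D\Big).$$

Deleting one pair changes this sum by at most two. Therefore

$$\mathbf E\Big[\sum_{\theta\in\Theta}\Big\|\sum_{\eta\in\Theta,\ \eta\sim\theta}W_{\theta\eta}\Big\|_1-\delta(N-N')\Big]\le\nu D\Big(2(e/L)^{p/2}+9L^{-p}-\frac{3\delta}4\Big).$$

Since $\delta\ge e^{-p}$, the right side is negative for large $L$. Fix a realization for which the bracket is negative. In particular, $N-N'>0$.

For any loss with values in $[0,1]$, summing over ordered pairs in $\Theta$ now gives

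$$\sum_{\theta\sim\eta}\big[F_{\mathbb Q_{\theta\eta}}(\eta)-F_{\mathbb Q_{\theta\eta}}(\theta)\big]=\sum_\theta\sum_{\eta\sim\theta}W_{\theta\eta}\,\rho(\cdot;\theta)<\delta(N-N').$$

Some pair thus has $F_{\mathbb Q_{\theta\eta}}(\eta)<F_{\mathbb Q_{\theta\eta}}(\theta)+\delta$. If $\theta$ minimizes this objective, then $\eta$ is a $\delta$-minimizer. Otherwise an exact minimizer differs from $\theta$. In either case the error is at least $r\gtrsim\alpha$. □

*Proof of Theorem 5.* Set $\rho_0(x_{1:m})=0$ if some $S\subseteq[m]$ with $|S|\ge3m/4$ satisfies

$$\big\|(\langle x_i,x_j\rangle)_{i,j\in S}-pI\big\|_{\rm op}\le24\sqrt{mp},\tag{10}$$

and set $\rho_0=1$ otherwise. Property (10) passes to subsets of $S$.

We may assume $\theta=0$. Couple the batch with independent standard Gaussian vectors $Z_{1:m}$, agreeing at the clean indices. By Markov's inequality, at most $m/4$ indices are contaminated with probability at least $0.96$.

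The singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). For $t=3$, this event implies that $Z_{1:m}$ satisfies (10) with $S=[m]$. Both events hold with probability at least $0.93$, so $F_{\mathbb Q}(0)\le0.07$.

Fix $\eta$ with $r=\|\eta\|>0$. With probability at least $0.98$, we also have $\sum_i|\langle Z_i,\eta\rangle|\le40mr$. Suppose all three events hold and the loss at $\eta$ is zero. The clean part $S'$ of a witnessing set has size $s\ge m/2$, and

$$p+24\sqrt{mp}\ge\frac1s\Big\|\sum_{i\in S'}(Z_i-\eta)\Big\|^2\ge p-24\sqrt{mp}-80mr+\frac{mr^2}2.$$

Thus $r^2\le160r+96\sqrt{p/m}$, which implies $r\le170(p/m)^{1/4}$. Beyond this radius, $F_{\mathbb Q}(\eta)\ge0.91>F_{\mathbb Q}(0)+\frac12$. □
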